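# Computing the Integer Points of a Polyhedron: A Short Correctness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm IntegerSolve of R.-J. Jing and M. Moreno Maza partitions the integer points of a rational polyhedron into non-empty pieces that can be enumerated by back-substitution. We give a short, self-contained proof of its termination and correctness, after minor corrections to the pseudo-code. The proof reduces the algorithm to two elementary operations and to the fact that an open interval of length greater than one contains an integer. One clause of the published specification, which forbids zeros in the last block of a matrix, is violated by the algorithm. We prove the theorem with these zeros allowed, and we show that one extra step restores the clause. We also meet the published specification with a second algorithm, which uses neither dark and grey shadows nor Hermite normal forms. Running times are not considered.

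## 1 Introduction

Fourier-Motzkin elimination describes the real points of a polyhedron one variable at a time. Over the integers it is not exact, since the interval left for a variable may contain no integer. In [9], W. Pugh overcomes this with the *Omega Test*, which decides whether a polyhedron has an integer point. Machine-checked treatments of that test are given by M. Norrish in [7] and by A. Brănici-Faraon, Ş. Ciobâcă and D.-E. Gratie in [1].

In [5], R.-J. Jing and M. Moreno Maza extend the test to an algorithm, IntegerSolve, which describes all integer solutions of a system $\mathbf{Ax}\le\mathbf b$. Their main theorem [5, Theorem 1] asserts its termination and correctness. Their proof refers to [9] for the two facts on dark and grey shadows. It then outlines separate inductions for the form of the output and for the set of points covered. Our purpose is a proof that is simpler and leaves none of this to other papers. The complexity estimates of the sequel [6] are outside our scope.

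Let us illustrate the argument on the system
$$y\le 3x,\qquad 2x\le y .$$
Eliminating $x$ over the reals gives $y\ge 0$, yet $y=1$ does not extend to an integer solution. Now make both inequalities strict. For integers, the system is equivalent to
$$\frac{y-1}{3}<x<\frac{y+1}{2}.$$
This interval has length $(y+5)/6$, so it contains an integer as soon as $y\ge2$. That condition is exactly Pugh's *dark shadow*. If instead $y\le1$, the integer $i=3x-y$ satisfies $0\le 2i\le y\le1$. The remaining solutions thus lie on the line $y=3x$, where we find only $(0,0)$.

In comparison with [5], this paper offers the following.

1. We show that every step of IntegerSolve either *splits* a system into parts or *peels* off one variable. Covering, disjointness, non-emptiness and back-substitution then follow together from one invariant (Sect. 3).
2. We treat all bounds of a variable at once, through a single open interval (Sect. 4.2). This replaces the argument by contradiction, made for one pair of bounds at a time, of [9, 1].
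3. We point out that condition (iv) of [5, Definition 2] fails for the output on a quadrant. Theorem 1 covers both remedies: relaxing the condition, or adding one step to the algorithm.
4. We show that residue classes alone suffice to meet the specification of [5], if one does not insist on its algorithm (Sect. 5). This second proof is independent of Sect. 4.

The shadows, their constants, and the picture of the dark shadow as lying under the thick part of the polyhedron are due to Pugh. Obtaining disjointness from the first violated inequality is due to Jing and Moreno Maza.

Elimination by means of residues goes back to M. Presburger [8], D. C. Cooper [4] and H. P. Williams [10]. The exactness of Fourier-Motzkin elimination for unit coefficients is used in [9]. The closest result to Sect. 5 that we know is the cell decomposition theorem of R. Cluckers [3]. He proves it by quantifier elimination and compactness, and notes that an arithmetical proof is possible.

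## 2 Representations of Integer Points

**Notation 1.** A *system* is a finite set of linear equations and inequalities with integer coefficients. We write $V(S)$ for the set of integer solutions of a system $S$. A variable is *two-sided* in $S$ if it occurs in $S$ with both signs. Here all inequalities are written with $\le$, and an equation counts as two opposite inequalities.

Variables are ordered. An inequality whose first variable is $t$ is a lower or upper *bound* of $t$, and the coefficient of $t$ is its *initial*. A set of bounds of $t$ is *complete* if it contains both kinds. All affine maps have integer coefficients.

We restate Definitions 2 and 3 of [5].

**Definition 1.** A system $\mathbf w=\mathbf{Pt}+\mathbf q$, $\mathbf{Mt}\le\mathbf v$, with $\mathbf t=(t_1,\dots,t_n)$, is a *representation* if, for some order of its variables and inequalities, $\mathbf M$ is block upper triangular with diagonal blocks $M_1,\dots,M_\ell$ such that:

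- (i) each block other than $M_\ell$ has at least one column;
- (ii) each block other than $M_\ell$ has at least two rows;
- (iii) each column of such a block contains both signs and no zero;
- (iv) in each column of $M_\ell$, which may be an empty block, the entries are non-zero and of one sign;
- (v) $\mathbf{Mt}\le\mathbf v$ has an integer solution;
- (vi) for each $j$, every integer solution of the inequalities in $t_{j+1},\dots,t_n$ extends to an integer solution of those in $t_j,\dots,t_n$.

It is a *relaxed representation* if the same holds with zeros allowed in (iv). Its *points* are the vectors $\mathbf{Pt}+\mathbf q$ with $\mathbf t\in V(\mathbf{Mt}\le\mathbf v)$.

**Definition 2.** A *disjoint decomposition* of a set of integer vectors is a finite family of representations, or of relaxed representations, whose sets of points partition it.

*Remark 1.* On the input $-x\le0$, $-y\le0$, the algorithm of [5] returns the input itself. The matrix has no positive entry, so (i) and (iii) force $\ell=1$, and (iv) then fails. Hence either (iv) or the algorithm has to be adjusted.

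## 3 Splitting and Peeling

Both algorithms below act on partly solved systems.

**Definition 3.** A *state* $(E,S)$ has *solved* variables $t_1,\dots,t_n$, followed by *unsolved* variables $x_1,\dots,x_d$. The system $S$ involves only $\mathbf x$. The system $E$ consists of equations $\mathbf w=\varphi(\mathbf t,\mathbf x)$, with $\varphi$ affine and injective, and of a set $B_j$ of bounds of each $t_j$. The *points* of the state are the values of $\mathbf w$ in the integer solutions of $E\cup S$.

The state is *extensible* if, for each $j$, every integer solution $(t_{j+1},\dots,t_n,\mathbf x)$ of $B_{j+1}\cup\dots\cup B_n\cup S$ extends to an integer solution of $B_j$. It is *final* if $d=0$ and $S$ is empty.

We also use the following sign condition.

> $(*)$ Whenever $B_j$ is incomplete, no variable is two-sided in $B_j\cup\dots\cup B_n\cup S$.

The *initial state* of $\mathbf{Ax}\le\mathbf b$ has $n=0$, $E=\{\mathbf w=\mathbf x\}$ and $S=\{\mathbf{Ax}\le\mathbf b\}$. It is trivially extensible and satisfies $(*)$. We transform states by two operations.

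**Split.** Suppose that $V(S)$ is the disjoint union of finitely many sets $\psi_i(V(S_i))$, possibly none, with each $\psi_i$ affine and injective. Replace $(E,S)$ by the states $(E_i,S_i)$, where $E_i$ is obtained by substituting $\mathbf x=\psi_i(\mathbf u)$ in $E$.

**Peel.** Suppose that $S=B\cup D$, where $B$ consists of bounds of $x_1$ and $D$ is a system in $x_2,\dots,x_d$. Suppose also that every point of $V(D)$ extends to an integer solution of $B$. Replace $(E,S)$ by $(E\cup B,D)$, with $x_1$ as the last solved variable.

Rewriting $S$ without changing $V(S)$ is a split with one part, and so is reordering $\mathbf x$. A split does not change the initials in $E$, so complete sets remain complete.

**Proposition 1.**

1. *Splitting or peeling an extensible state gives extensible states whose sets of points partition its own.*
2. *A final extensible state is a relaxed representation if it satisfies $(*)$. It is a representation if $B_1,\dots,B_{n-1}$ are complete.*

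*Proof.* (1) A peel changes no constraint, and its hypothesis is extensibility at the new solved variable. A split partitions the solutions $(\mathbf t,\mathbf x)$ according to the part containing $\mathbf x$. Since $\varphi$ is injective, it partitions the points. A partial solution $(t_{j+1},\dots,t_n,\mathbf u)$ of a new state gives the partial solution $(t_{j+1},\dots,t_n,\psi_i(\mathbf u))$ of the old one, and the same $t_j$ extends both.

(2) Extensibility is (vi), and applying it for $j=n,\dots,1$ gives (v). Let $g$ be maximal such that $B_1,\dots,B_g$ are complete. Give each of $t_1,\dots,t_g$ its own block, and put the other variables in the last block. Then (i)–(iii) hold, and $(*)$ gives the relaxed form of (iv). If $g\ge n-1$, the last block is empty or is the column of initials of the incomplete set $B_n$, so (iv) holds. □

One particular split serves to obtain complete sets.

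**Sector step.** Suppose that $d\ge2$ and that no variable is two-sided in $S$. Split $S$ into four systems by adding one of
$$x_1+x_2\ge0,\qquad x_1+x_2\le-1,$$
and one of
$$x_1-x_2\ge0,\qquad x_1-x_2\le-1 .$$
In each of the four, the two new inequalities make $x_1$ or $x_2$ two-sided.

## 4 Integer Solutions by Dark and Grey Shadows

In this section, we recall the subroutines of IntegerSolve and recognize them as splits and peels. The main theorem follows in Sect. 4.3.

### 4.1 The IntegerNormalize Procedure

Given $(E,S)$, this procedure first rewrites $S$ without changing $V(S)$. It adds Fourier-Motzkin combinations and deletes redundant inequalities. It rescales each inequality by the gcd of the coefficients of its variables, rounding the constant down. It merges opposite inequalities into equations and keeps the equations already present. If it meets a contradiction, it fails.

Next, suppose that there are equations $\mathbf{Cx}=\mathbf e$, of rank $r\ge1$. Euclid's algorithm, performed by column operations on one row after another, gives a unimodular $U$ such that $\mathbf CU=[\,0\ \ H\,]$ and $H$ has $r$ independent columns. The Hermite normal form used in [5] is one such choice. With $\mathbf x=U(\mathbf u,\mathbf z)$, the equations become $H\mathbf z=\mathbf e$. If this has no integer solution, the procedure fails. Otherwise it has exactly one, say $\mathbf z_0$. The procedure then substitutes $\mathbf x=\psi(\mathbf u):=U(\mathbf u,\mathbf z_0)$ in $E$ and $S$, and drops the solved equations.

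**Lemma 1.** IntegerNormalize *is a split with at most one part, whose map has an affine left inverse. It decreases $d$ if $S$ contains a non-constant equation. If no variable is two-sided in $S$, it either fails or only deletes and rescales constraints.*

*Proof.* Failure means that $V(S)$ is empty. Since $U^{-1}$ is integral, $\psi$ is a bijection from $\mathbb Z^{d-r}$ onto $V(\mathbf{Cx}=\mathbf e)$, and the first $d-r$ rows of $U^{-1}$ give a left inverse. Without a two-sided variable, there is no pair of inequalities to combine or merge, and no equation to solve. □

### 4.2 The DarkShadow and GreyShadow Procedures

**Notation 2.** Let $S$ be a system of inequalities in $x_1$ and $\mathbf y=(x_2,\dots,x_d)$, and let $B$ be its set of bounds of $x_1$. Number from $1$ to $p$, where $p\ge0$, the pairs formed by a lower bound $ax_1\ge\alpha(\mathbf y)$ and an upper bound $cx_1\le\gamma(\mathbf y)$, with $a,c>0$. For the $h$-th pair, let $\delta_h$ be the inequality
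$$a\gamma-c\alpha\ge(a-1)(c-1).$$
Its negation over the integers, written $\neg\delta_h$, is $a\gamma-c\alpha\le ac-a-c$. The procedure DarkShadow forms the system
$$D=(S\setminus B)\cup\{\delta_1,\dots,\delta_p\}.$$
For each $h$ and each integer $i$ with $0\le ci\le ac-a-c$, the procedure GreyShadow forms the system
$$G_{h,i}=S\cup\{\delta_1,\dots,\delta_{h-1},\ \neg\delta_h,\ ax_1=\alpha+i\}.$$

**Lemma 2.**

1. *Every point of $V(D)$ extends to an integer solution of $B$.*
2. *$V(S)$ is the disjoint union of $V(B\cup D)$ and the sets $V(G_{h,i})$.*

*Proof.* (1) Fix $\mathbf y\in V(D)$. An integer $x_1$ satisfies $B$ if and only if
$$\max\frac{\alpha-1}{a}<x_1<\min\frac{\gamma+1}{c},$$
where the extrema range over the lower and upper bounds. If this interval is bounded, the pair attaining its ends satisfies its inequality $\delta_h$, so that
$$\frac{\gamma+1}{c}-\frac{\alpha-1}{a}=1+\frac{a\gamma-c\alpha-(a-1)(c-1)+1}{ac}>1 .$$
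Bounded or not, the interval therefore contains an integer.

(2) A point of $V(S)$ either satisfies every $\delta_h$, and then lies in $V(B\cup D)$, or violates a first one. For that pair, the integer $i=ax_1-\alpha$ satisfies
$$0\le ci=acx_1-c\alpha\le a\gamma-c\alpha\le ac-a-c .$$
So the point solves exactly one of the listed systems. Conversely, each of them contains $S$. □

### 4.3 The IntegerSolve Procedure

**Algorithm 1.** $\mathsf{IntegerSolve}_0(E,S)$

1. If $d=0$, return $\{E\}$ if $S$ is true and $\varnothing$ otherwise.
2. If $d=1$, compute the integer interval $V(S)$. If it is empty, return $\varnothing$. If it is a single value, substitute that value in $E$ and return $\{E\}$. Otherwise return $\{E\cup B\}$, where $B$ consists of the at most two bounds defining the interval.
3. Replace $(E,S)$ by $\mathsf{IntegerNormalize}(E,S)$. On failure, return $\varnothing$. If no unsolved variable remains, go to Line 1.
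4. If some variable is two-sided in $S$, reorder so that $x_1$ is two-sided. Form $B$, $D$ and the $G_{h,i}$.
5. Call $\mathsf{IntegerSolve}_0(E\cup B,D)$, where redundant inequalities of $D$ may be deleted.
6. For each $(h,i)$, call $\mathsf{IntegerSolve}_0$ on $\mathsf{IntegerNormalize}(E,G_{h,i})$, unless the latter fails.
7. Return the union of the results.

*Remark 2.* This is Algorithm 3 of [5], with its pseudo-code corrected or completed as follows.

- GreyShadow returns after both of its loops over the bounds have ended.
- The variables are reordered before the bounds of $x_1$ are copied to $E$.
- In Line 6, the change of variables is also applied to $E$. The set $B$, which is already part of $G_{h,i}$, is not passed a second time in $E$.
- Empty results are dropped, and Lines 1 and 2 cover inputs without variables or without inequalities.

The theorem of [5] concerns the polyhedron $K^E$ defined by $E\cup S$, where $E$ is informally assumed to be solved. Some such assumption is necessary, since the algorithm never tests $E$. We take it to mean that $(E,S)$ is an extensible state satisfying $(*)$. This holds for the initial call and, by the proof below, for every recursive call. When $\mathbf w$ lists all the variables, the points of the state are the integer points of $K^E$.

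**Theorem 1.** *Let $(E,S)$ be an extensible state satisfying $(*)$, for instance the initial state of an arbitrary system $\mathbf{Ax}\le\mathbf b$.*

1. *Algorithm 1 terminates and returns a disjoint decomposition of the points of $(E,S)$ into relaxed representations.*
2. *Suppose that every $B_j$ is complete, as is the case for an initial state. Insert the sector step after Line 3, and run Lines 4 to 6 on each of its parts. Then the algorithm terminates and returns a disjoint decomposition into representations.*

*In both cases, for an initial state, each piece is the set of all integer points of a polyhedron in $\mathbb R^d$.*

*Proof.* Lines 1 and 2 are splits with at most one part, followed in the last case of Line 2 by a peel. Normalization is a split, by Lemma 1. Passing from $S$ to $B\cup D$ and the $G_{h,i}$ is a split, by Lemma 2(2), and Line 5 peels its first part, by Lemma 2(1).

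Each call makes finitely many recursive calls. All have fewer unsolved variables: in Line 5 because of the peel, and in Line 6 by Lemma 1. Hence the algorithm terminates, with or without the sector step. By Proposition 1(1), it returns final extensible states which partition the points of $(E,S)$. It remains to check the hypotheses of Proposition 1(2).

For (1), an incomplete set is peeled only from a system with no two-sided variable, so $(*)$ holds for that set when it is created. Once $E$ contains an incomplete set, $S$ has no two-sided variable. From then on $p=0$, the interval of Line 2 is empty or infinite, and the last claim of Lemma 1 applies. Thus constraints are only deleted, rescaled or moved from $S$ to $E$, which preserves $(*)$.

For (2), the sector step ensures that $x_1$ is two-sided in Line 4 whenever $d\ge2$. So in each output, every $B_j$ except possibly the last is complete.

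Finally, starting from an initial state, every substitution has an affine left inverse with integer coefficients. The same is then true of each output map $\varphi$. Therefore $\varphi(\mathbf t)$ is integral only if $\mathbf t$ is, and the piece consists of all integer points of the polyhedron $\varphi(\{\mathbf t\in\mathbb R^n:\mathbf{Mt}\le\mathbf v\})$. □

## 5 Integer Solutions by Residue Classes

Definition 3 of [5] allows auxiliary variables, so a piece may be the intersection of a polyhedron with a coset of a sublattice. With this freedom, Sect. 4 can be bypassed.

In the example of Sect. 1, put $y=6z+r$ with $0\le r<6$. The system becomes
$$2z+\lceil r/3\rceil\le x\le 3z+\lfloor r/2\rfloor .$$
Both ends are integers, so ordinary elimination of $x$ is exact. It gives $z\ge1$ for $r=1$, and $z\ge0$ for the other residues. The general case is the same.

**Algorithm 2.** $\mathsf{ResidueSolve}(E,S)$, where $S$ consists of inequalities

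1. If $d=0$, return $\{E\}$ if $S$ is true and $\varnothing$ otherwise.
2. Perform the sector step if it applies, and run Lines 3 and 4 on each resulting system. If $d\ge2$, first reorder so that $x_1$ is two-sided.
3. Let $N\ge1$ be a common multiple of the non-zero coefficients of $x_1$ in $S$.
4. For each $\mathbf r\in\{0,\dots,N-1\}^{d-1}$, do the following.
   - Substitute $(x_2,\dots,x_d)=N\mathbf z+\mathbf r$, obtaining $(E_{\mathbf r},S_{\mathbf r})$.
   - Divide each bound of $x_1$ in $S_{\mathbf r}$ by the absolute value of its initial, rounding the constant down. This gives a set $B$ of bounds $\lambda(\mathbf z)\le x_1$ and $x_1\le\mu(\mathbf z)$.
   - Let $D$ consist of the other inequalities of $S_{\mathbf r}$ and of all the inequalities $\lambda\le\mu$. Call $\mathsf{ResidueSolve}(E_{\mathbf r}\cup B,D)$.
5. Return the union of the results.

**Theorem 2.** *On the initial state of any system $\mathbf{Ax}\le\mathbf b$, Algorithm 2 terminates and returns a disjoint decomposition of $V(\mathbf{Ax}\le\mathbf b)$ into representations whose initials are all $\pm1$.*

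*Proof.* After the substitution, a bound of $x_1$ reads $ax_1+N\boldsymbol\beta^T\mathbf z\le b$, where $a$ divides $N$. For integers, it is equivalent to
$$\frac{a}{|a|}\,x_1+\frac{N}{|a|}\,\boldsymbol\beta^T\mathbf z\le\left\lfloor\frac{b}{|a|}\right\rfloor .$$
Thus the functions $\lambda$ and $\mu$ have integer coefficients. The inequalities $\lambda\le\mu$ follow from $B$, so passing from $S$ to the systems $B\cup D$ is a split. At a point of $V(D)$, the interval $[\max\lambda,\min\mu]$ is non-empty and its ends are integers or infinite. It therefore contains an integer, and passing to $(E_{\mathbf r}\cup B,D)$ is a peel.

Each recursive call decreases $d$, so the algorithm terminates. By Line 2, every peeled set except possibly the last is complete. Proposition 1 concludes the proof. □

*Remark 3.* Algorithm 2 forms $N^{d-1}$ residue classes at each step, and we make no claim about its efficiency. Unlike those of Theorem 1, its pieces need not contain all integer points of their convex hulls.
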